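\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}

\title{A Short Proof of the Consistency of\\ Optimal Bayesian Feature Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal Bayesian feature filtering (OBF) screens candidate biomarkers by computing, for each feature, a Bayes factor for a difference between two classes. Foroughi pour and Dalton showed that Gaussian OBF is strongly consistent even when the features are dependent and non-Gaussian. We give a short, self-contained proof of their theorem and of its rates. The proof rests on one estimate: apart from a logarithmic penalty, the log Bayes factor is comparable to the effective sample size times the squared distance between the two class averages of $(x,x^2)$. This handles both the features to be selected and those to be discarded. The fluctuation bound that we need is proved in a few lines, so the law of the iterated logarithm is not invoked. The same estimate shows that a fixed prior does not require balanced classes, and that the fourth moment in the hypotheses cannot be replaced by a moment of lower order.
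\end{abstract}

\section{Introduction}

In biomarker discovery one measures many features on two groups of subjects and asks which of them behave differently in the two groups. \emph{Optimal Bayesian feature filtering} (OBF) answers with a posterior distribution on feature sets, usually computed under a working model of independent Gaussian features. Expression data rarely fit this model, so it matters whether the posterior finds the right set when the model is wrong.

\citet[Theorem~3]{FD19} proved that it does. Under moment and sampling conditions, the posterior concentrates almost surely (a.s.) on the set of features whose mean or variance depends on the class. This consistency theorem is our subject; their characterization of optimal filters is a separate result that we do not revisit. Their proof uses a different argument for each kind of feature. For a feature that should be selected, it decomposes the pooled variance and treats unequal variances and unequal means as separate cases. For a feature that should be discarded, it bounds the sample means, the sample variances and the variance ratio in turn, using the law of the iterated logarithm (LIL) and an auxiliary inequality. This takes three lemmas and about thirty further displayed formulas. The analog for correlated blocks of features in \citet{FD20} uses nine lemmas.

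The outline of such arguments is classical; see \citet{CK16} for a review of Bayes factor consistency. A marginal likelihood behaves like a maximized likelihood with a logarithmic penalty \citep{Sch78,Hau88}, and that penalty outweighs fluctuations of order $\log\log n$ \citep{HQ79}. \citet{Nis88} and \citet{SW96} develop this outline for penalized likelihood under misspecification, and \citet{NH26} do so for Gaussian covariance models. Their almost sure results rely on the LIL and on regularity conditions near a pseudo-true parameter. To follow that route here one would have to check those conditions, allowing for class proportions that need not converge and for selected features with only two moments. \citet{CMB17} identify the exponential rate of a Bayes factor in great generality, but this rate is zero for a feature that should be discarded.

Our contribution is a proof in which a single estimate, \eqref{eq:key}, settles both kinds of feature. We describe a sample by its average of $(x,x^2)$. In these coordinates, pooling the classes is linear interpolation, and the log likelihood ratio is $n$ times the interpolation error of one concave function. One second derivative then bounds it above and below, so means and variances need no separate treatment. Beyond calculus and Stirling's formula, the proof quotes only the strong law of large numbers and the fact that a nonnegative supermartingale is a.s.\ bounded.

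The individual ingredients are known. The reduction to single features and the use of Stirling's formula are shared with \citet{FD19}. The likelihood ratio is that of \citet{PN30}. Writing such a ratio as a gap in Jensen's inequality is standard in change-point analysis \citep{CH97}, and these gaps were studied by \citet{BR82}. Our fluctuation bound is the upper half of the LIL of \citet{HW41} without its constant. Its proof applies the method of mixtures \citep{Rob70,PKL04} to a cruder form of a supermartingale of \citet[Proposition~12]{Del09}, on a geometric grid like those of \citet{HRMS21} and \citet{WR23}.

Section~\ref{sec:model} sets up the posterior and Section~\ref{sec:consistency} proves the consistency theorem. Section~\ref{sec:conditions}, which the proof does not depend on, examines the hypotheses, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:lemmas} contains the fluctuation bound and a degenerate case that the original proof does not treat.

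\section{Bayesian Model}
\label{sec:model}

We use the independent Gaussian model of \citet{FD19}, including their convention that $\sigma$ denotes a variance. Let $F$ be a finite set of features, $S_\infty$ an infinite sequence of points in $\mathbb{R}^F$ with labels $y\in\{0,1\}$, and $S_n$ its first $n$ points. Let $n_y$ be the number of these in class $y$, and put
\[
\rho=\frac{n_0}{n},\qquad N=\frac{n_0n_1}{n}=n\rho(1-\rho).
\]
We call $N$ the effective sample size. Each $f\in F$ gives three lists of numbers: its values $S_0^f$ and $S_1^f$ in the two classes, and the pooled list $S^f$.

Each list has its own real hyper-parameters $s,\kappa,m,\nu$, which do not depend on $n$. They specify the possibly improper prior $\sigma^{-(\kappa+3)/2}\exp\{-(s+\nu(\mu-m)^2)/(2\sigma)\}$ on a Gaussian mean and variance. Suppose the list $X$ has length $k$, mean $\hat\mu$ and variance $v=k^{-1}\sum_{x\in X}(x-\hat\mu)^2$. Integrating its likelihood against the prior gives
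\begin{equation}
\label{eq:M}
M(X)=\frac{\Gamma(\kappa^*/2)}{(2\pi)^{(k-1)/2}\,(\nu^*)^{1/2}\,(s^*/2)^{\kappa^*/2}},
\end{equation}
where
\begin{equation}
\label{eq:update}
\kappa^*=\kappa+k,\qquad \nu^*=\nu+k,\qquad s^*=s+kv+\frac{\nu k}{\nu+k}(\hat\mu-m)^2.
\end{equation}
The model requires $\kappa^*,\nu^*,s^*>0$, so that the integral is finite. For an arbitrary prior $p(G)$ on the subsets of $F$, the posterior is
\begin{equation}
\label{eq:posterior}
p(G|S_n)\propto p(G)\prod_{f\in G}\beta(f),
\qquad
\beta(f)=L^f\,\frac{M(S_0^f)\,M(S_1^f)}{M(S^f)}.
\end{equation}
Thus $\beta(f)$ is the Bayes factor for a class difference in $f$. The weight $L^f>0$ collects the normalizing constants of the three priors. It is constant when they are proper. Otherwise the user chooses it, possibly as a function of $n_0$ and $n_1$.

\section{Consistency}
\label{sec:consistency}

From now on the data need not follow the model. Let $\mu_y^f$ and $\sigma_y^f$ be the true mean and variance of feature $f$ in class $y$. Features in the target set $\bar G\subseteq F$ are called \emph{good}, and those in $\bar B=F\setminus\bar G$ are called \emph{bad}. The next three notions are due to \citet{FD19}.

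\begin{definition}
The set $\bar G$ is \emph{independent unambiguous} when all $\mu_y^f$ and $\sigma_y^f$ are finite and $\bar G=\{f\in F:(\mu_0^f,\sigma_0^f)\ne(\mu_1^f,\sigma_1^f)\}$.
\end{definition}

\begin{definition}
\label{def:balanced}
The sample $S_\infty$ is \emph{balanced} when (a) given the labels, its points are independent and each follows the distribution of its class, and (b) $0<\liminf\rho\le\limsup\rho<1$.
\end{definition}

\begin{definition}
The parameter prior is \emph{semi-proper} when each $f\in F$ has an exponent $p_f<1$ for which $L^f/n^{p_f}$ tends to a finite positive limit.
\end{definition}

Conditions (i)--(v) below are those of the original theorem. As in the original proof, which divides by the variance of each bad feature, bad features are understood to be non-constant. Section~\ref{sec:necessity} shows that the statement would otherwise be false. Good features may have zero variance, and features may depend on one another in any way.

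The theorem also recovers the original rates. By \eqref{eq:rates} and \eqref{eq:ratio}, the ratio $p(G|S_n)/p(\bar G|S_n)$ decays at least exponentially when $G$ omits a good feature, and at least polynomially for every $G\ne\bar G$. Constants in $O(\cdot)$ may depend on the feature and on $S_\infty$, but not on $n$.

\begin{theorem}[Foroughi pour and Dalton]
\label{thm:main}
Assume that (i) $\bar G$ is independent unambiguous, (ii) every bad feature has a finite fourth moment in both classes, (iii) $S_\infty$ is a.s.\ balanced, (iv) $p(\bar G)>0$, and (v) the parameter prior is semi-proper. Then $p(\bar G|S_n)\to1$ a.s. Moreover, for all $g\in\bar G$ and $b\in\bar B$, a.s.,
\begin{equation}
\label{eq:rates}
\liminf_{n\to\infty}\frac{\log\beta(g)}{n}>0,
\qquad
\log\beta(b)=-(1-p_b)\log n+O(\log\log n).
\end{equation}
\end{theorem}

\begin{proof}
By (iv) and \eqref{eq:posterior},
\begin{equation}
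\label{eq:ratio}
\frac{p(G|S_n)}{p(\bar G|S_n)}=\frac{p(G)}{p(\bar G)}\prod_{b\in G\setminus\bar G}\beta(b)\prod_{g\in\bar G\setminus G}\frac1{\beta(g)}.
\end{equation}
Under \eqref{eq:rates} this tends to zero for each of the finitely many $G\ne\bar G$, so only \eqref{eq:rates} needs proof. Fix a feature $f$ and condition on the labels. Lemma~\ref{lem:constant} covers a good feature that is constant in some class, so let $\sigma_0^f,\sigma_1^f>0$.

Let $T_0$, $T_1$ and $T$ be the averages of $(x,x^2)$ over $S_0^f$, $S_1^f$ and $S^f$. Then
\[
T=\rho T_0+(1-\rho)T_1 .
\]
A list with average $(a,z)$ has variance $v=z-a^2$. Define
\[
H(a,z)=\tfrac12\log(z-a^2)\quad\text{on the open convex set } D=\{(a,z):z>a^2\}.
\]
By the strong law, $T_y\to\tau_y=(\mu_y^f,(\mu_y^f)^2+\sigma_y^f)\in D$ a.s. By (i), $f$ is bad exactly when $\tau_0=\tau_1$. Choose a compact convex $K\subset D$ with $\tau_0$ and $\tau_1$ in its interior. For large $n$ it contains $T_0$ and $T_1$, and hence $T$.

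Let $X$ be any of the three lists. Stirling's formula, $\log\Gamma(t)=(t-\frac12)\log t-t+O(1)$, turns \eqref{eq:M} into
\begin{equation}
\label{eq:stirling}
\log M(X)=-\frac{\kappa^*}{2}\log\frac{s^*}{\kappa^*}-\frac k2\log(2\pi e)-\log k+O(1).
\end{equation}
On $K$, both $\hat\mu$ and $v$ are bounded and $v$ stays away from zero. So \eqref{eq:update} gives $s^*/\kappa^*=v+O(1/k)$, and the first term of \eqref{eq:stirling} equals $-\frac k2\log v+O(1)$. The terms in $\log(2\pi e)$ cancel in $\log\beta(f)$ because $n=n_0+n_1$, which leaves
\begin{equation}
\label{eq:gap}
\log\beta(f)=\log\frac{L^f}{N}+n\bigl[H(T)-\rho H(T_0)-(1-\rho)H(T_1)\bigr]+O(1).
\end{equation}

The bracket is the error at $t=\rho$ in linearly interpolating $\phi(t)=H(tT_0+(1-t)T_1)$ between $0$ and $1$. By the usual remainder formula it equals $-\frac12\rho(1-\rho)\phi''(t)$ for some $t\in(0,1)$. Write $(u,w)=T_0-T_1$ and $(a,z)=tT_0+(1-t)T_1\in K$. Then
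\[
-\phi''(t)=\frac{u^2}{z-a^2}+\frac{(w-2au)^2}{2(z-a^2)^2}.
\]
This quadratic form in $(u,w)$ is positive definite and depends continuously on $(a,z)$. Since $K$ is compact, there are constants $0<c\le C$ such that
\begin{equation}
\label{eq:key}
\boxed{\;\log\beta(f)=\log\frac{L^f}{N}+\gamma_n\,N\,\|T_0-T_1\|^2+O(1),\qquad c\le\gamma_n\le C.\;}
\end{equation}

By (iii), $N$ is of exact order $n$, so (v) gives $\log(L^f/N)=-(1-p_f)\log n+O(1)$. If $f$ is good, then $\|T_0-T_1\|\to\|\tau_0-\tau_1\|>0$, and \eqref{eq:key} gives the first half of \eqref{eq:rates}. If $f$ is bad, then $x$ and $x^2$ have finite variance by (ii). Lemma~\ref{lem:fluct}, applied to each centered coordinate in each class, gives
\begin{equation}
\label{eq:fluct}
\|T_y-\tau_y\|^2=O\Bigl(\frac{\log\log n_y}{n_y}\Bigr)\quad\text{a.s.}
\end{equation}
As $\tau_0=\tau_1$ and $N\le n_y\le n$, we get $N\|T_0-T_1\|^2=O(\log\log n)$, and \eqref{eq:key} gives the second half.
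\end{proof}

\section{The Role of the Conditions}
\label{sec:conditions}

The derivation of \eqref{eq:key} used only that $n_0,n_1\to\infty$ and that $T_0$ and $T_1$ converge in $D$. We may therefore apply it when the other hypotheses fail.

\subsection{Unbalanced Samples}

Under a fixed prior, one class may be an arbitrarily small fraction of the sample.

\begin{theorem}
Let all $\sigma_y^f$ be positive and all $L^f$ be constant. Then $p(\bar G|S_n)\to1$ a.s.\ under conditions (i)--(iv), even if part (b) of Definition~\ref{def:balanced} is weakened to $n_0,n_1\to\infty$.
\end{theorem}

\begin{proof}
We have $N\ge\frac12\min(n_0,n_1)\to\infty$. For a good feature, \eqref{eq:key} gives $\liminf N^{-1}\log\beta(f)>0$. For a bad feature, note that $(\log\log t)/t$ is eventually decreasing and that $n_y\ge N$. Thus \eqref{eq:fluct} gives $N\|T_0-T_1\|^2=O(\log\log N)$, and $\log\beta(f)=-\log N+O(\log\log N)\to-\infty$. Now apply \eqref{eq:ratio}.
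\end{proof}

\subsection{Heavy-Tailed and Constant Features}
\label{sec:necessity}

In this subsection $F=\{b\}$, the values of $b$ are independent with one distribution common to both classes, the labels alternate, $L^b$ is constant, and $p(\emptyset)=p(F)=\frac12$. Then $\bar G=\emptyset$ and $p(\bar G|S_n)=1/(1+\beta(b))$.

The next theorem applies, for instance, to Student's $t$ distribution with degrees of freedom anywhere in $(2,4)$. Hence no moment of order below four can serve in condition (ii).

\begin{theorem}
In this setting, suppose that $E(x^2)<\infty$ and that $E|x|^r=\infty$ for some $r\in(2,4)$. Then $\liminf p(\bar G|S_n)=0$ a.s.
\end{theorem}

\begin{proof}
Let $x_i$ and $x_i'$ be the $i$th values in classes $0$ and $1$. Put $\xi_i=x_i^2-(x_i')^2$ and $U_k=\sum_{i\le k}\xi_i$. Conditioning on $x_1'$ shows that $E|\xi_1|^{r/2}=\infty$, so $\sum_kP(|\xi_k|>k^{2/r})=\infty$. By the second Borel--Cantelli lemma, a.s.\ $|\xi_k|>k^{2/r}$ infinitely often. Since $\xi_k=U_k-U_{k-1}$, also $|U_k|>\frac12k^{2/r}$ infinitely often. For such $k$ and $n=2k$,
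\[
N\|T_0-T_1\|^2\ge\frac{U_k^2}{2k}>\frac{k^{4/r-1}}{8}.
\]
This outgrows $\log N$, so $\limsup\beta(b)=\infty$ by \eqref{eq:key}.
\end{proof}

Constant bad features must also be excluded. Let $b$ be identically zero. Take the proper priors with $m=0$ and $\kappa=\nu=1$ for all three lists, $s=1$ for each class, and $s=4$ for the pooled list. Then $s^*=s$ for each list, and at $n=2k$ formula \eqref{eq:stirling} gives
\[
\log\beta(b)=k\log k-k\log(2k/4)+O(\log k)=k\log2+O(\log k)\to\infty .
\]

\section{Conclusion}
\label{sec:conclusion}

Up to constants, Gaussian OBF compares $N\|T_0-T_1\|^2$ with the threshold $\log(N/L^f)$. Under the conditions of Theorem~\ref{thm:main}, the statistic has order $n$ for a good feature and at most $\log\log n$ for a bad one, while the threshold has order $\log n$. Consistency follows from this separation. Like the original theorem, our results keep $F$ fixed. Letting $F$ grow with $n$ would require a version of \eqref{eq:key} that is uniform over features, together with tail bounds for $T_0-T_1$.

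\appendix
\section{Proof of Lemmas}
\label{sec:lemmas}

\begin{lemma}
\label{lem:fluct}
Let $\xi_1,\xi_2,\ldots$ be independent and identically distributed with mean $0$ and variance $\omega<\infty$. Then $U_k=\sum_{i\le k}\xi_i$ satisfies $U_k^2=O(k\log\log k)$ a.s.
\end{lemma}

\begin{proof}
For real $x$ we have $e^{x-x^2}\le1+x+x^2$, because
\[
e^{x^2-x}(1+x+x^2)\ge(1-x+x^2)(1+x+x^2)=1+x^2+x^4\ge1.
\]
Hence $E\exp(t\xi_i-t^2\xi_i^2)\le1+t^2\omega\le e^{t^2\omega}$ for every $t$. With $V_k=\sum_{i\le k}(\xi_i^2+\omega)$, the process $\exp(tU_k-t^2V_k)$ is therefore a nonnegative supermartingale starting at $1$. It follows that
\[
\sum_{j\ge2}j^{-2}\exp(t_jU_k-t_j^2V_k),\qquad t_j=2^{-j}\sqrt{\log j},
\]
is a nonnegative supermartingale too, and so is a.s.\ bounded in $k$, say by $e^W$. Bounding each term by $e^W$ gives
\[
t_jU_k\le t_j^2V_k+2\log j+W\qquad\text{for all } j\ge2,\ k\ge1.
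\]
For $k>4$, choose $j$ with $4^{j-1}<k\le4^j$. The strong law gives $V_k=O(k)$, so the right side is $O(\log j)$. Thus $U_k\le O(2^j\sqrt{\log j})=O(\sqrt{k\log\log k})$. The same argument applies to $-U_k$.
\end{proof}

\begin{lemma}
\label{lem:constant}
Under conditions (i), (iii) and (v), a good feature $g$ with $\sigma_0^g\sigma_1^g=0$ satisfies $n^{-1}\log\beta(g)\to\infty$ a.s.
\end{lemma}

\begin{proof}
Formula \eqref{eq:stirling} needs no assumption on $v$, and gives $\log M(X)=-\frac12\kappa^*\log(s^*/\kappa^*)+O(n)$. By the strong law, each list has bounded $v$ and $0<s^*=kv+O(1)$. Hence $\log M(S_y^g)\ge-O(n)$ in both classes, and $\log M(S_y^g)\ge\frac12n_y\log n_y-O(n)$ in a class where $v=0$. The pooled list has variance
\[
\rho\sigma_0^g+(1-\rho)\sigma_1^g+\rho(1-\rho)(\mu_0^g-\mu_1^g)^2+o(1),
\]
which stays away from zero by (i) and (iii). So $\log M(S^g)=O(n)$. The claim follows because $\log L^g=O(\log n)$ and $n_y$ is of exact order $n$.
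\end{proof}

\begin{thebibliography}{99}

\bibitem[Burbea and Rao(1982)]{BR82}
Burbea, J. and Rao, C.~R. (1982). On the convexity of some divergence measures based on entropy functions. \emph{IEEE Transactions on Information Theory}, 28, 489--495.

\bibitem[Chatterjee et~al.(2017)]{CMB17}
Chatterjee, D., Maitra, T., and Bhattacharya, S. (2017). A short note on almost sure convergence of Bayes factors in the general set-up. arXiv:1703.04956.

\bibitem[Chib and Kuffner(2016)]{CK16}
Chib, S. and Kuffner, T.~A. (2016). Bayes factor consistency. arXiv:1607.00292.

\bibitem[Cs\"org\H{o} and Horv\'ath(1997)]{CH97}
Cs\"org\H{o}, M. and Horv\'ath, L. (1997). \emph{Limit Theorems in Change-Point Analysis}. Wiley.

\bibitem[de~la Pe\~na et~al.(2004)]{PKL04}
de~la Pe\~na, V.~H., Klass, M.~J., and Lai, T.~L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability}, 32, 1902--1933.

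\bibitem[Delyon(2009)]{Del09}
Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. \emph{Electronic Journal of Probability}, 14, 752--779.

\bibitem[Foroughi~pour and Dalton(2019)]{FD19}
Foroughi~pour, A. and Dalton, L.~A. (2019). Theory of optimal Bayesian feature filtering. arXiv:1909.03637.

\bibitem[Foroughi~pour and Dalton(2020)]{FD20}
Foroughi~pour, A. and Dalton, L.~A. (2020). On the consistency of optimal Bayesian feature selection in the presence of correlations. arXiv:2002.00120.

\bibitem[Hannan and Quinn(1979)]{HQ79}
Hannan, E.~J. and Quinn, B.~G. (1979). The determination of the order of an autoregression. \emph{Journal of the Royal Statistical Society, Series B}, 41, 190--195.

\bibitem[Hartman and Wintner(1941)]{HW41}
Hartman, P. and Wintner, A. (1941). On the law of the iterated logarithm. \emph{American Journal of Mathematics}, 63, 169--176.

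\bibitem[Haughton(1988)]{Hau88}
Haughton, D.~M.~A. (1988). On the choice of a model to fit data from an exponential family. \emph{Annals of Statistics}, 16, 342--355.

\bibitem[Howard et~al.(2021)]{HRMS21}
Howard, S.~R., Ramdas, A., McAuliffe, J., and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics}, 49, 1055--1080.

\bibitem[Nguyen and Hirose(2026)]{NH26}
Nguyen, H.~D. and Hirose, K. (2026). Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998.

\bibitem[Nishii(1988)]{Nis88}
Nishii, R. (1988). Maximum likelihood principle and model selection when the true model is unspecified. \emph{Journal of Multivariate Analysis}, 27, 392--403.

\bibitem[Pearson and Neyman(1930)]{PN30}
Pearson, E.~S. and Neyman, J. (1930). On the problem of two samples. \emph{Bulletin de l'Acad\'emie Polonaise des Sciences et des Lettres, S\'erie A}, 73--96.

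\bibitem[Robbins(1970)]{Rob70}
Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41, 1397--1409.

\bibitem[Schwarz(1978)]{Sch78}
Schwarz, G. (1978). Estimating the dimension of a model. \emph{Annals of Statistics}, 6, 461--464.

\bibitem[Sin and White(1996)]{SW96}
Sin, C.-Y. and White, H. (1996). Information criteria for selecting possibly misspecified parametric models. \emph{Journal of Econometrics}, 71, 207--225.

\bibitem[Wang and Ramdas(2023)]{WR23}
Wang, H. and Ramdas, A. (2023). Catoni-style confidence sequences for heavy-tailed mean estimation. \emph{Stochastic Processes and their Applications}; arXiv:2202.01250.

\end{thebibliography}

\end{document}
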